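\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\proj}{\mathrm{proj}}
\DeclareMathOperator{\Fix}{Fix}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily A Short Convergence Proof for the Block-Iterative
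Construction of Signals from Inconsistent Nonlinear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract}.
Combettes and Woodstock relax inconsistent systems of firmly
nonexpansive equations into a variational inequality, which they
solve by a block-iterative algorithm. Its convergence is obtained
from a theorem based on concentrating arrays. We give a short,
self-contained proof. The main observation is that, by the triangle
inequality, the mean distance from the current iterate to the points
at which the operators were last evaluated never increases. No bound
on the time between activations is needed: it is enough that each
operator be activated infinitely often. We also correct a mismatch
between step sizes and weights in the original statement.

\section{Introduction}
\label{sec:1}

A recurring task in signal recovery and synthesis is to produce a
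signal that obeys a constraint and has prescribed images under given
transformations. In Youla's model \cite{Youl78}, the constraint set
is a subspace and the transformation is a linear projector.
Combettes and Woodstock \cite{Comb22} accommodate nonlinearities
such as clipping and thresholding through the following model.

\begin{problem}
\label{prob:1}
The data are a real Hilbert space $\HH$, a nonempty closed convex
set $C\subset\HH$ and, for each $i$ in a nonempty finite set $I$, a
real Hilbert space $\GG_i$, a point $p_i\in\GG_i$, a bounded linear
operator $0\neq L_i\colon\HH\to\GG_i$, and a firmly nonexpansive
operator $F_i\colon\GG_i\to\GG_i$. One seeks $x\in C$ such that
$(\forall i\in I)$ $F_i(L_ix)=p_i$.
\end{problem}

Since noise or modeling errors can make these equations
incompatible, they propose the following relaxation.

\begin{problem}
\label{prob:2}
Given the data of Problem~\ref{prob:1} and weights
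$(\omega_i)_{i\in I}$ in $\left]0,1\right]$ with sum $1$,
\begin{equation}
\label{e:vi}
\text{find}\;\;x\in C\;\;\text{such that}\;\;(\forall y\in C)\;\;
\sum_{i\in I}\omega_i\scal{L_i(y-x)}{F_i(L_ix)-p_i}\geq 0.
\end{equation}
\end{problem}

Their method evaluates only a block $I_n\subset I$ of operators at
iteration $n$ and reuses older evaluations of the others. With step
sizes $(\gamma_i)_{i\in I}$, averaging coefficients
$(\alpha_i)_{i\in I}$, and arbitrary initial points $x_0$ and
$(t_{i,-1})_{i\in I}$ in $\HH$, it reads
\begin{equation}
\label{e:alg}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
(\forall i\in I_n)\quad
t_{i,n}=x_n-\gamma_iL_i^*\big(F_i(L_ix_n)-p_i\big)\\[1mm]
(\forall i\in I\smallsetminus I_n)\quad t_{i,n}=t_{i,n-1}\\[1mm]
x_{n+1}=\proj_C\big(\sum_{i\in I}\alpha_it_{i,n}\big).
\end{array}
\right.
\end{array}
\end{equation}
The main result \cite[Proposition~4.6]{Comb22} is that
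$(x_n)_{n\in\NN}$ converges weakly to a solution to
Problem~\ref{prob:2}, provided that one exists and that, for some
integer $K\geq 1$,
\begin{equation}
\label{e:K}
(\forall n\in\NN)\quad I_n\cup\cdots\cup I_{n+K-1}=I.
\end{equation}
It is stated with $\gamma_i=\gamma/\|L_i\|^2$, where
$\gamma\in\left]0,2\right[$, and $\alpha_i=\omega_i$. In this
literal form it is false in general (Example~\ref{ex:1}): these
step sizes call for $\alpha_i$ proportional to $\omega_i\|L_i\|^2$.
We prove the corrected statement in full generality
(Theorem~\ref{t:1}) and also settle the behavior of the uncorrected
algorithm (Corollary~\ref{c:1}). In both results, \eqref{e:K} is
weakened to
\begin{equation}
\label{e:io}
\text{every $i\in I$ belongs to $I_n$ for infinitely many
$n\in\NN$.}
\end{equation}

The proof in \cite{Comb22} is a reduction to a result of Combettes
and Glaudin \cite{Glau21}. They encode the activations in a
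triangular array, show that it is concentrating by a contradiction
argument with an induction over windows of length $K$, drive three
kinds of residuals to zero by means of a summability theorem, and
recombine these residuals
\cite[Section~2 and Theorem~3.2]{Glau21}. Their theorem has features
that are needed neither in \cite{Comb22} nor here, such as errors
and iteration-dependent operators, but the steps just listed remain
when those features are removed. Related methods with communication
delays are analyzed in \cite{Chra24,Mish20} for convex minimization
in finite dimension. These analyses cut time into epochs and use
compactness, and they require a unique minimizer
\cite[Theorem~1]{Chra24} or, failing that, epochs of bounded length
\cite[Theorem~3.4]{Mish20}.

Our proof has no arrays, windows, or epochs, and no lemma on
numerical recursions. It follows two quantities attached to the
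points at which the operators were last evaluated: their largest
distance $\mu_n$ to a solution and their mean distance $\rho_n$ to
the new iterate. Both are nonincreasing, and one inequality between
them forces $\rho_n\to 0$.

Several ingredients have antecedents. Maxima such as $\mu_n$ are
standard for asynchronous iterations and appear in
\cite{Chra24,Glau21,Mish20}. Inequality \eqref{e:three} below is an
operator counterpart of \cite[Lemma~2]{Chra24}, and averaging with
coefficients inversely proportional to the step sizes is done in
\cite[Equation~(5)]{Mish20}. The closest precedents we know for the
monotonicity of $\rho_n$ are Defazio's use of distances along the
path of the iterates to obtain rates for the MISO method
\cite[Section~5.3]{Defa15} and, in the linear case, the behavior of
the $\ell^1$ residual in PageRank computations with arbitrary update
order \cite{McSh05}. Our contribution is to observe that this
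monotonicity holds for all nonexpansive operators and that it makes
any analysis of the delays unnecessary.

Section~\ref{sec:2} fixes the notation and recalls a classical
lemma. Section~\ref{sec:3} contains the convergence argument, which
is applied to Problem~\ref{prob:2} in Section~\ref{sec:4}.

\section{Notation and background}
\label{sec:2}

\subsection{Notation}

Scalar products and norms are written $\scal{\cdot}{\cdot}$ and
$\|\cdot\|$, the identity is $\Id$, and $\rightharpoonup$ stands for
weak convergence. An operator $T\colon\HH\to\HH$, with fixed point
set $\Fix T$, is \emph{nonexpansive} if it is $1$-Lipschitzian. It
is \emph{firmly nonexpansive} if it has the stronger property
\begin{equation}
(\forall x\in\HH)(\forall y\in\HH)\quad
\|Tx-Ty\|^2\leq\scal{x-y}{Tx-Ty}.
\end{equation}
The projector $\proj_C$ onto a nonempty closed convex set $C$ is
firmly nonexpansive and, for all $x$ and $u$ in $\HH$,
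\begin{equation}
\label{e:proj}
x=\proj_C(x-u)\quad\Leftrightarrow\quad
x\in C\;\;\text{and}\;\;(\forall y\in C)\;\;\scal{y-x}{u}\geq 0;
\end{equation}
see \cite[Theorem~3.16 and Proposition~4.16]{Livre1}.

\subsection{Weak convergence}

The following fact goes back to Opial \cite{Opia67}. We include its
standard proof.

\begin{lemma}
\label{l:1}
Let $T\colon\HH\to\HH$ be nonexpansive with $\Fix T\neq\varnothing$,
and let $(x_n)_{n\in\NN}$ be a sequence in $\HH$ such that
$x_n-Tx_n\to 0$ and, for every $z\in\Fix T$,
$(\|x_n-z\|)_{n\in\NN}$ converges. Then $(x_n)_{n\in\NN}$ converges
weakly to a point in $\Fix T$.
\end{lemma}
\begin{proof}
The sequence is bounded, so it suffices to show that its weak
sequential cluster points lie in $\Fix T$ and coincide. If
$x_{k_n}\rightharpoonup x$, expanding the squares gives
\begin{equation}
\label{e:op}
(\forall y\in\HH)\quad\|x_{k_n}-y\|^2-\|x_{k_n}-x\|^2\to\|x-y\|^2.
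\end{equation}
Since $\|x_n-Tx\|\leq\|x_n-Tx_n\|+\|x_n-x\|$, the choice $y=Tx$
yields $Tx=x$. If $x'$ is also a weak sequential cluster point, then
$(\|x_n-x'\|^2-\|x_n-x\|^2)_{n\in\NN}$ converges and, by
\eqref{e:op}, its limit is both $\|x-x'\|^2$ and $-\|x-x'\|^2$.
Hence $x'=x$.
\end{proof}

\section{Block updates of averaged operators}
\label{sec:3}

\begin{proposition}
\label{p:1}
Let $(\alpha_i)_{i\in I}$ be a finite family in $\left]0,1\right]$
with sum $1$, let $\lambda\in\left]0,1\right[$, and let
$J\colon\HH\to\HH$ be firmly nonexpansive. For every $i\in I$, let
$R_i\colon\HH\to\HH$ be nonexpansive and set
$T_i=(1-\lambda)\Id+\lambda R_i$. Suppose that
$T=J\circ\sum_{i\in I}\alpha_iT_i$ has a fixed point and that the
subsets $(I_n)_{n\in\NN}$ of $I$ satisfy \eqref{e:io}. Given $x_0$
and $(t_{i,-1})_{i\in I}$ in $\HH$, define
\begin{equation}
\label{e:it}
(\forall n\in\NN)\quad
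t_{i,n}=
\begin{cases}
T_ix_n,&\text{if}\;\;i\in I_n;\\
t_{i,n-1},&\text{if}\;\;i\in I\smallsetminus I_n
\end{cases}
\quad\text{and}\quad
x_{n+1}=J\bigg(\sum_{i\in I}\alpha_it_{i,n}\bigg).
\end{equation}
Then $(x_n)_{n\in\NN}$ converges weakly to a point in $\Fix T$.
\end{proposition}
\begin{proof}
The operators $J$, $(T_i)_{i\in I}$, and $T$ are nonexpansive.
Throughout, $n$ is large enough that $I_0\cup\cdots\cup I_n=I$. For
every $i\in I$, set $\ell_i(n)=\max\{k\leq n\mid i\in I_k\}$ and
$y_{i,n}=x_{\ell_i(n)}$. Then $\ell_i(n)\to+\infty$ by \eqref{e:io},
\begin{equation}
\label{e:y}
x_{n+1}=J\bigg(\sum_{i\in I}\alpha_iT_iy_{i,n}\bigg),
\quad\text{and}\quad
(\forall i\in I)\;\;y_{i,n+1}\in\{y_{i,n},x_{n+1}\}.
\end{equation}
Take any $z\in\Fix T$ and set
\begin{equation}
\rho_n=\sum_{i\in I}\alpha_i\|x_{n+1}-y_{i,n}\|
\quad\text{and}\quad
\mu_n=\max_{i\in I}\|y_{i,n}-z\|.
\end{equation}
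The triangle inequality and the two parts of \eqref{e:y} give, in
turn,
\begin{align}
\label{e:rho}
\rho_{n+1}
&\leq\|x_{n+2}-x_{n+1}\|+\sum_{i\in I}\alpha_i\|x_{n+1}-y_{i,n+1}\|
\nonumber\\
&\leq\sum_{i\in I}\alpha_i\big(\|y_{i,n+1}-y_{i,n}\|
+\|x_{n+1}-y_{i,n+1}\|\big)=\rho_n.
\end{align}
Next, we use the firm nonexpansiveness of $J$, and then the identity
$2\scal{a}{b}=\|a\|^2+\|b\|^2-\|a-b\|^2$ together with
$\|R_iy_{i,n}-R_iz\|\leq\|y_{i,n}-z\|$, to get
\begin{align}
\label{e:three}
2\|x_{n+1}-z\|^2
&\leq 2\sum_{i\in I}\alpha_i
\scal{x_{n+1}-z}{(1-\lambda)(y_{i,n}-z)+\lambda(R_iy_{i,n}-R_iz)}
\nonumber\\
&\leq\sum_{i\in I}\alpha_i\big(\|x_{n+1}-z\|^2+\|y_{i,n}-z\|^2
-(1-\lambda)\|x_{n+1}-y_{i,n}\|^2\big).
\end{align}
By convexity of the square, it follows that
\begin{equation}
\label{e:mu}
\|x_{n+1}-z\|^2\leq\mu_n^2-(1-\lambda)\rho_n^2.
\end{equation}
In particular, $\mu_{n+1}\leq\max\{\mu_n,\|x_{n+1}-z\|\}=\mu_n$.
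Thus $\mu_n\downarrow\mu$ and $\rho_n\downarrow\rho$ for some
$\mu\geq 0$ and $\rho\geq 0$. Since
$\mu\leq\max_{i\in I}\|x_{\ell_i(n)}-z\|$ and
$\min_{i\in I}\ell_i(n)\to+\infty$, \eqref{e:mu} yields
\begin{equation}
\mu^2\leq\limsup_{n\to+\infty}\|x_n-z\|^2
\leq\mu^2-(1-\lambda)\rho^2.
\end{equation}
Hence $\rho=0$, that is, $(\forall i\in I)$ $x_{n+1}-y_{i,n}\to 0$.
Consequently, $\|x_{n+1}-z\|\to\mu$ and, by \eqref{e:y},
$\|x_{n+1}-Tx_{n+1}\|\leq\rho_n\to 0$. Lemma~\ref{l:1} completes the
proof.
\end{proof}

\section{Solution of Problem~\ref{prob:2}}
\label{sec:4}

We now prove the main result.

\begin{theorem}
\label{t:1}
Suppose that Problem~\ref{prob:2} has a solution and that the
subsets $(I_n)_{n\in\NN}$ of $I$ satisfy \eqref{e:io}, as they do
under \eqref{e:K}. Let
\begin{equation}
\label{e:par}
(\forall i\in I)\quad\gamma_i\in\left]0,2/\|L_i\|^2\right[
\quad\text{and}\quad\alpha_i=\frac{\kappa\omega_i}{\gamma_i},
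\quad\text{where}\quad
\kappa=\bigg(\sum_{j\in I}\frac{\omega_j}{\gamma_j}\bigg)^{-1}.
\end{equation}
Then, for any initial points, the sequence $(x_n)_{n\in\NN}$
generated by \eqref{e:alg} has a weak limit, and this limit solves
Problem~\ref{prob:2}.
\end{theorem}
\begin{proof}
Set $J=\proj_C$ and
$\lambda=\max_{i\in I}\gamma_i\|L_i\|^2/2\in\left]0,1\right[$. For
every $i\in I$, set $B_i\colon x\mapsto L_i^*(F_i(L_ix)-p_i)$,
$\sigma_i=\gamma_i/\lambda\leq 2/\|L_i\|^2$, and
$R_i=\Id-\sigma_iB_i$. Given $x$ and $y$ in $\HH$, put
$d=F_i(L_ix)-F_i(L_iy)$. Since $F_i$ is firmly nonexpansive,
\begin{align}
\label{e:R}
\|R_ix-R_iy\|^2
&=\|x-y\|^2-2\sigma_i\scal{L_ix-L_iy}{d}+\sigma_i^2\|L_i^*d\|^2
\nonumber\\
&\leq\|x-y\|^2-\sigma_i\big(2-\sigma_i\|L_i\|^2\big)\|d\|^2
\leq\|x-y\|^2.
\end{align}
In the notation of Proposition~\ref{p:1}, we have
$T_i=\Id-\gamma_iB_i$, so that \eqref{e:it} is \eqref{e:alg}.
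Furthermore, $T=\proj_C\circ(\Id-\kappa\sum_{i\in I}\omega_iB_i)$
and, by \eqref{e:proj}, $\Fix T$ is the set of solutions to
\eqref{e:vi}. Proposition~\ref{p:1} therefore gives the claim.
\end{proof}

\begin{remark}
\label{r:1}
Let $\gamma\in\left]0,2\right[$.
\begin{enumerate}
\item
For the step sizes $\gamma_i=\gamma/\|L_i\|^2$ of \cite{Comb22},
\eqref{e:par} gives
$\alpha_i=\omega_i\|L_i\|^2/\sum_{j\in I}\omega_j\|L_j\|^2$. This is
\cite[Proposition~4.6]{Comb22} with corrected averaging coefficients
and no additional hypothesis.
\item
One can instead keep $\alpha_i=\omega_i$ by taking the common step
size $\gamma/\max_{j\in I}\|L_j\|^2$, as in
\cite[Algorithm~1]{Repe22}.
\item
Proposition~\ref{p:1} also contains the result of \cite{Glau21}
quoted as \cite[Proposition~2.7]{Comb22}. That result concerns the
zeros of $A_0+\sum_{i\in I}\omega_iA_i$, where $A_0$ is maximally
monotone and, for some $\beta>0$, the operators
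$(\beta A_i)_{i\in I}$ are firmly nonexpansive. It is the case
$\alpha_i=\omega_i$, $\lambda=\gamma/2$, $R_i=\Id-2\beta A_i$, and
$J=(\Id+\gamma\beta A_0)^{-1}$.
\end{enumerate}
\end{remark}

The rest of this section deals with the parameters as they are
printed in \cite{Comb22}, namely
\begin{equation}
\label{e:orig}
\gamma\in\left]0,2\right[\quad\text{and}\quad(\forall i\in I)\quad
\gamma_i=\gamma/\|L_i\|^2\;\;\text{and}\;\;\alpha_i=\omega_i.
\end{equation}
We first show that a correction is unavoidable.

\begin{example}
\label{ex:1}
Take $I=\{1,2\}$, $\HH=\GG_1=\GG_2=C=\RR$,
$\omega_1=\omega_2=1/2$, $F_1=F_2=L_1=\Id$, $L_2=2\,\Id$, $p_1=0$,
and $p_2=2$. Then \eqref{e:vi} becomes $x+2(2x-2)=0$, whose only
solution is $4/5$. Under \eqref{e:orig} with $\gamma=1$ and
$I_n\equiv I$, we get $t_{1,n}=0$, $t_{2,n}=1$, and $x_{n+1}=1/2$
for every $n\in\NN$. By contrast, \eqref{e:par} gives
$(\alpha_1,\alpha_2)=(1/5,4/5)$ and $x_{n+1}=4/5$.
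\end{example}

\begin{corollary}
\label{c:1}
Let $(x_n)_{n\in\NN}$ be generated by \eqref{e:alg} under
\eqref{e:io} and \eqref{e:orig}. Let $\widetilde{S}$ be the set of
solutions to \eqref{e:vi} when each $\omega_i$ is replaced by
$\widetilde{\omega}_i=\omega_i\|L_i\|^{-2}/
\sum_{j\in I}\omega_j\|L_j\|^{-2}$. Then the following hold:
\begin{enumerate}
\item
\label{c:1i}
If $\widetilde{S}\neq\varnothing$, then $(x_n)_{n\in\NN}$ converges
weakly to a point in $\widetilde{S}$.
\item
\label{c:1ii}
If $\widetilde{S}=\varnothing$, then $(x_n)_{n\in\NN}$ is unbounded.
\item
\label{c:1iii}
If Problem~\ref{prob:2} has a solution and the norms
$(\|L_i\|)_{i\in I}$ are equal, or if Problem~\ref{prob:1} has a
solution, then $(x_n)_{n\in\NN}$ converges weakly to a solution to
Problem~\ref{prob:2}.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:1i}: The numbers $\widetilde{\omega}_i/\gamma_i$ are
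proportional to the numbers $\omega_i$. Hence Theorem~\ref{t:1}
applies with the weights $(\widetilde{\omega}_i)_{i\in I}$.

\ref{c:1ii}: We use Edelstein's asymptotic center \cite{Edel72}.
Define $T$ as in the proof of Theorem~\ref{t:1} with the weights
$(\widetilde{\omega}_i)_{i\in I}$, so that $\Fix T=\widetilde{S}$.
If $(x_n)_{n\in\NN}$ is bounded, then
$\varphi\colon y\mapsto\limsup\|x_n-y\|^2$ is continuous and
strongly convex, and thus has a unique minimizer $c$. Now
\eqref{e:y}, which does not require a fixed point, gives
$\|x_{n+1}-Tc\|\leq\max_{i\in I}\|x_{\ell_i(n)}-c\|$. Hence
$\varphi(Tc)\leq\varphi(c)$ and $c\in\Fix T=\widetilde{S}$.

\ref{c:1iii}: In the first case $\widetilde{\omega}_i=\omega_i$ for
every $i\in I$, and \ref{c:1i} applies. In the second, a solution
$\overline{x}$ to Problem~\ref{prob:1} lies in $\widetilde{S}$, so
$x_n\rightharpoonup x\in\widetilde{S}$ by \ref{c:1i}. As in the
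proof of \cite[Proposition~4.1]{Comb22}, firm nonexpansiveness and
the equalities $p_i=F_i(L_i\overline{x})$ yield
\begin{equation}
\sum_{i\in I}\widetilde{\omega}_i\|F_i(L_ix)-p_i\|^2\leq
\sum_{i\in I}\widetilde{\omega}_i
\scal{L_i(x-\overline{x})}{F_i(L_ix)-p_i}\leq 0.
\end{equation}
Thus $x$ solves Problem~\ref{prob:1}, and hence
Problem~\ref{prob:2}.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Livre1}
H. H. Bauschke and P. L. Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert
Spaces}, 2nd ed. Springer, New York, 2017.

\bibitem{Chra24}
S. Chraibi, F. Iutzeler, J. Malick, and A. Rogozin,
Delay-tolerant distributed Bregman proximal algorithms,
arXiv:2404.17190, 2024.

\bibitem{Glau21}
P. L. Combettes and L. E. Glaudin,
Solving composite fixed point problems with block updates,
\emph{Adv. Nonlinear Anal.}, vol. 10, 2021. Numbering refers to
arXiv:2005.10235.

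\bibitem{Repe22}
P. L. Combettes, J.-C. Pesquet, and A. Repetti,
A variational inequality model for learning neural networks,
arXiv:2210.15064, 2022.

\bibitem{Comb22}
P. L. Combettes and Z. C. Woodstock,
A variational inequality model for the construction of signals from
inconsistent nonlinear equations,
\emph{SIAM J. Imaging Sci.}, vol. 15, 2022. Statements and numbering
refer to arXiv:2105.07380.

\bibitem{Defa15}
A. Defazio,
\emph{New Optimisation Methods for Machine Learning}, PhD thesis,
arXiv:1510.02533, 2015.

\bibitem{Edel72}
M. Edelstein,
The construction of an asymptotic center with a fixed-point
property, \emph{Bull. Amer. Math. Soc.}, vol. 78, pp. 206--208,
1972.

\bibitem{McSh05}
F. McSherry,
A uniform approach to accelerated PageRank computation,
\emph{Proc. 14th Int. Conf. World Wide Web}, 2005.

\bibitem{Mish20}
K. Mishchenko, F. Iutzeler, and J. Malick,
A distributed flexible delay-tolerant proximal gradient algorithm,
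\emph{SIAM J. Optim.}, vol. 30, 2020. Numbering refers to
arXiv:1806.09429.

\bibitem{Opia67}
Z. Opial,
Weak convergence of the sequence of successive approximations for
nonexpansive mappings, \emph{Bull. Amer. Math. Soc.}, vol. 73,
pp. 591--597, 1967.

\bibitem{Youl78}
D. C. Youla,
Generalized image restoration by the method of alternating
orthogonal projections, \emph{IEEE Trans. Circuits Syst.}, vol. 25,
pp. 694--702, 1978.

\end{thebibliography}

\end{document}
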